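\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{A Short Proof and a Sharp Correction of the Convergence Bound for ISCC-Enabled Vertical Federated Edge Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In vertical federated edge learning (VFEEL) with integrated sensing, communication, and computation (ISCC), devices embed noisy views of a common target and a server adds the embeddings over the air. Cao \emph{et al.} stated a convergence bound for this system for every learning rate below $2/L$. However, that bound is false as printed. In this paper, we correct it and give a short proof. First, we write the gradient error of a single sample as a sum of one term per device and one term for the server. One Cauchy--Schwarz inequality then replaces the analysis of the aggregated embedding error, and no decorrelation of the views is needed. The proof works in the first-order model of the original paper, under a zero-bias condition which that paper uses implicitly. The resulting bound differs from the printed one by the position of a bracket, and implies it whenever the aggregation error level is at least one. Then, we show by explicit examples that the corrected bound can hold with equality, and that neither this threshold, nor the zero-bias condition, nor the first-order model can be dropped. Finally, we give a bound with a bias term that needs none of the three.
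\end{abstract}

\section{Introduction}

Edge perception networks learn from data that wireless devices sense in their surroundings. When several devices observe one target, each holds different features of the same sample, which is the setting of vertical federated edge learning (VFEEL). With integrated sensing, communication, and computation (ISCC), the devices compute embeddings of their observations, and the server obtains their sum by over-the-air computation (AirComp). Sensing noise, unequal channel gains, and receiver noise then all enter the gradient. The main theorem of Cao \emph{et al.} \cite[Theorem 1]{Cao} is intended to quantify their joint effect on training. This paper determines in what form that theorem holds and proves it directly.

\subsection{Related Work}

For stochastic gradient descent (SGD) on an $L$-smooth objective, Ghadimi and Lan \cite[Theorem 2.1]{GL} treated unbiased gradients and all learning rates below $2/L$. Our descent step is their standard argument, which also appears in \cite{Cao}. Ajalloeian and Stich \cite{AS} allowed biased gradients for learning rates at most $1/L$ and showed that a bias causes an error floor. Our Theorem~\ref{thm:bias} and Proposition~\ref{prop:counter}(b) follow that idea.

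In vertical learning, Castiglia \emph{et al.} \cite{CVFL} controlled the effect of embedding errors through bounded Hessians and bounded embedding gradients, and Tran \emph{et al.} \cite{PBM} analyzed noisy sums of embeddings. Both use smaller learning rates, and their embedding error terms do not vanish with the learning rate.

For ISCC, \cite{Cao} extended the horizontal analysis of Wen \emph{et al.} \cite{Wen} to VFEEL. It computes the mean squared error (MSE) of the aggregated embedding, transfers it to the batch gradient in one lemma, derives a per-round descent in a second, and sums over rounds. The first two stages discard the cross terms between devices and those between sampling noise and aggregation error. The closest later work is by Ma, Kim, and Brinton \cite{Ma}, who separate bias from variance and already keep the sampling variance as an additive term. Their descent proof is short, but it takes the transfer from embeddings to gradients and both kinds of orthogonality as assumptions, and it requires a learning rate at most $1/(4L)$.

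\subsection{Contribution}

Since \cite[Theorem 1]{Cao} admits counterexamples, we cannot prove it literally. We prove the following instead.
\begin{itemize}
\item {\bf Short Proof}: Theorem~\ref{thm:main} keeps the learning rate range, the constants, and the batch size dependence of \cite{Cao}. It yields the printed inequality under the conditions on which the original derivation relies. Its proof needs no auxiliary lemma, no MSE of the aggregated embedding, and neither of the two cross-term arguments above.
\item {\bf Sharpness}: Propositions~\ref{prop:sharp} and \ref{prop:counter} show that the corrected bound is attained, and that the printed inequality fails if the error threshold, the zero-bias condition, or the first-order model is removed.
\item {\bf Biased Gradients}: Theorem~\ref{thm:bias} gives the bound that remains true without the zero-bias condition and without Taylor truncation.
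\end{itemize}

\section{System Model}

This section recalls the model of \cite{Cao}. The round index $t\in\{1,\dots,T\}$ is omitted when it is clear. The initial model, the channel sequence, and the resource allocation are fixed, and $\E_t$ denotes expectation given the history before round $t$.

\subsection{Vertical Federated Edge Learning Algorithm}

The server holds parameters $\bm\theta_0$, device $k\in\cK=\{1,\dots,K\}$ holds $\bm\theta_k$, and $\bm\Theta=[\bm\theta_0,\dots,\bm\theta_K]$. A clean sample $i$ consists of views $\bm\xi_{1,i},\dots,\bm\xi_{K,i}$ and a label $y_i$. Its embeddings are $\bm\psi_{k,i}=\psi_k(\bm\theta_k;\bm\xi_{k,i})\in\mathbb R^d$, with sum $\bm s_i=\sum_{k\in\cK}\bm\psi_{k,i}$. The objective is $F(\bm\Theta)=\E f_i(\bm\theta_0;\bm s_i)$, where $f_i$ is the loss for label $y_i$.

Let $\bm J_{k,i}$ and $\bm D_{k,i}$ be the Jacobians of $\psi_k$ with respect to the parameters and the data, evaluated at the clean sample. Back propagation from an aggregate $\bm x$ gives
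\begin{equation}
\phi_{0,i}(\bm x)=\nabla_{\bm\theta_0}f_i(\bm\theta_0;\bm x),\qquad
\phi_{k,i}(\bm x)=\bm J_{k,i}^{\top}\nabla_{\bm x}f_i(\bm\theta_0;\bm x),\quad k\in\cK,
\end{equation}
so the clean gradient of block $k$ is $\bm g_{k,i}=\phi_{k,i}(\bm s_i)$. Training uses perturbed gradients $\hat{\bm g}_{k,i}$, specified below, on a batch of size $b=b^{(t)}$:
\begin{equation}\label{eq:update}
\bm\Theta^{(t+1)}=\bm\Theta^{(t)}-\mu\hat{\bm g},\qquad
\hat{\bm g}=\frac1b\sum_{i=1}^{b}[\hat{\bm g}_{0,i},\dots,\hat{\bm g}_{K,i}].
\end{equation}

\subsection{Sensing and Over-the-Air Aggregation}

Device $k$ observes $\bm\xi_{k,i}+\bm w_{k,i}$, where $\bm w_{k,i}$ collects clutter and sensing noise. With channel magnitude $h_k$, transmission power $p_k$, and denoising factor $\eta$, the server obtains
\begin{equation}
\tilde{\bm s}_i=\sum_{k\in\cK}a_k\,\psi_k(\bm\theta_k;\bm\xi_{k,i}+\bm w_{k,i})+\frac{\bm z_i}{\sqrt\eta},\qquad a_k=\frac{h_k\sqrt{p_k}}{\sqrt\eta}.
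\end{equation}
The noises are real, have mean zero, and satisfy
\begin{equation}
\E_t\|\bm w_{k,i}\|^2\le\nu_k\triangleq\delta_{k,s}^2+\frac{\delta_s^2}{p_{k,s}},\qquad
\E_t[\bm z_i\bm z_i^{\top}]\preceq\sigma_z^2\bm I,
\end{equation}
where $p_{k,s}$ is the sensing power. Given the history, the clean sample, the tuple $(\bm w_{k,i})_{k\in\cK}$, and $\bm z_i$ are independent of one another, and they are drawn independently and identically for each $i$. The sensing noise carries no sample index in \cite{Cao}, but the analysis there also treats the errors of different samples as uncorrelated. The \emph{aggregation error level} is
\begin{equation}\label{eq:M}
M=M^{(t)}\triangleq\sum_{k\in\cK}(a_k-1)^2+G_2^2\sum_{k\in\cK}a_k^2\nu_k+\frac{\sigma_z^2}{\eta},
\end{equation}
with $G_2$ as in Assumption~\ref{as:der}. This is the quantity written $\E\|\tilde{\bm\varepsilon}^{(t)}\|^2$ in \cite{Cao}.

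\subsection{Gradient Model}

The analysis in \cite[Appendix A]{Cao} evaluates the local Jacobians at the clean sample and, in effect, takes the gain in the backward pass to be one. We keep both conventions throughout. They give the \emph{untruncated model}
\begin{equation}\label{eq:exact}
\hat{\bm g}_{k,i}=\phi_{k,i}(\tilde{\bm s}_i).
\end{equation}
That analysis then replaces $\psi_k$ and $\phi_{k,i}$ by their first-order Taylor polynomials. With $\bm A_{k,i}$ denoting the Jacobian of $\phi_{k,i}$ at $\bm s_i$, the result is the \emph{first-order model}
\begin{equation}\label{eq:lin}
\hat{\bm g}_{k,i}=\bm g_{k,i}+\bm A_{k,i}\Big(\sum_{j\in\cK}\bm u_{j,i}+\frac{\bm z_i}{\sqrt\eta}\Big),\qquad
\bm u_{j,i}=(a_j-1)\bm\psi_{j,i}+a_j\bm D_{j,i}\bm w_{j,i}.
\end{equation}
We treat \eqref{eq:exact} and \eqref{eq:lin} as two separate definitions and make no approximation in either.

\section{Convergence Analysis of ISCC-Enabled VFEEL}

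\subsection{Basic Assumptions}

The following conditions are imposed for all rounds, samples, and blocks $k\in\{0\}\cup\cK$. We abbreviate $\nabla F(\bm\Theta^{(t)})$ to $\nabla F$ and its $k$-th block to $\nabla_kF$.

\begin{assumption}[Smoothness]\label{as:smooth}
The gradient of $F$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Clean Gradients]\label{as:var}
$\E_t\bm g_{k,i}=\nabla_kF$ and $\E_t\|\bm g_{k,i}-\nabla_kF\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Bounded Derivatives and Embeddings]\label{as:der}
With $H\triangleq G_1\Psi$ and $\|\cdot\|_{\mathcal F}$ the Frobenius norm,
\[
\|\bm A_{k,i}\|_{\mathcal F}\le H,\qquad \|\bm D_{j,i}\|_{\mathcal F}\le G_2,\qquad \E_t\|\bm\psi_{j,i}\|^2\le1,\qquad j\in\cK.
\]
\end{assumption}

These are the conditions used in \cite{Cao}. For $k\in\cK$, the bound on $\bm A_{k,i}=\bm J_{k,i}^\top\nabla_{\bm x}^2f_i$ follows from its assumptions $\|\bm J_{k,i}\|_{\mathcal F}\le G_1$ and $\|\nabla_{\bm x}^2f_i\|_{\mathcal F}\le\Psi$, and its Appendix A applies the same bound to $k=0$. The normalization of $\bm\psi_{j,i}$ is the one used in its MSE bound. If each entry has unit power instead, the first sum in \eqref{eq:M} is multiplied by $d$ and the proof of Theorem~\ref{thm:main} is otherwise unchanged.

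\begin{assumption}[Zero Misalignment Bias]\label{as:bias}
$\sum_{j\in\cK}(a_j-1)\E_t[\bm A_{k,i}\bm\psi_{j,i}]=\bm0$.
\end{assumption}

This holds if all $a_j=1$, or if the embeddings have mean zero and their entries are uncorrelated with those of $\bm A_{k,i}$. It is not listed in \cite{Cao}, but it is used there when a zero-mean embedding error is taken to remain zero-mean after multiplication by $\bm A_{k,i}$.

\subsection{Convergence Bound}

For $0<\mu<2/L$, define $R\ge0$, $\Delta$, and $C$ by
\[
R^2=\frac1T\sum_{t=1}^T\E\|\nabla F(\bm\Theta^{(t)})\|^2,\qquad
\Delta=\frac{2\,\E[F(\bm\Theta^{(1)})-F(\bm\Theta^{(T+1)})]}{\mu(2-L\mu)T},\qquad
C=\frac{L\mu(K+1)^2}{(2-L\mu)T}.
\]
The claim of \cite[Theorem 1]{Cao}, with an expectation supplied on its random left-hand side, is
\begin{equation}\label{eq:printed}
R^2\le\Delta+\Omega,\qquad \Omega=C\sum_{t=1}^T\frac{(\sigma^2+H^2)M^{(t)}}{b^{(t)}}.
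\end{equation}
We refer to \eqref{eq:printed} as the \emph{printed inequality}.

\begin{theorem}[Convergence with Fixed Learning Rate]\label{thm:main}
In the first-order model \eqref{eq:lin}, under Assumptions~\ref{as:smooth}--\ref{as:bias}, every $0<\mu<2/L$ and $T\ge1$ satisfy
\begin{equation}\label{eq:main}
R^2\le\Delta+\bar\Omega,\qquad \bar\Omega=C\sum_{t=1}^T\frac{\sigma^2+H^2M^{(t)}}{b^{(t)}}.
\end{equation}
Consequently, \eqref{eq:printed} holds whenever $\sigma^2\sum_t(M^{(t)}-1)/b^{(t)}\ge0$, and in particular if $\sigma=0$ or all $M^{(t)}\ge1$.
\end{theorem}
\begin{IEEEproof}
The complete argument is in Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{remark}
The expression $\sigma^2+H^2M$ already appears in the statement of \cite[Lemma 1]{Cao}. The last step of that lemma's proof replaces it by $(\sigma^2+H^2)M$, and this product is carried into the theorem. The replacement is an upper bound only if $\sigma=0$ or $M\ge1$. Theorem~\ref{thm:main} gives the printed inequality in both cases.
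\end{remark}

\begin{remark}\label{rem:orth}
The proof is short because the printed constant contains $K+1$ twice. One factor counts the parameter blocks. The other is exactly the cost of Cauchy--Schwarz over $K+1$ summands, so the correlations between these summands never have to be examined. This matters because views of one target are usually correlated. If one does assume, as \cite{Cao} implicitly does, that the $\bm u_{j,i}$ are mutually orthogonal in mean square and that $\bm g_{k,i}-\nabla_kF$ is orthogonal to $\bm A_{k,i}\sum_j\bm u_{j,i}$, then $\bar\Omega$ can be divided by $K+1$, as noted at the end of Appendix~\ref{app:main}. This recovers the smaller prefactor in \cite[Appendix C]{Cao}.
\end{remark}

\section{Sharpness and Biased Gradients}

This section is not needed for Theorem~\ref{thm:main}. It explains why the statement had to change and what holds under weaker conditions.

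\subsection{Necessity of the Corrections}

\begin{proposition}[Sharp Threshold]\label{prop:sharp}
For every $K$, $b$, and $M>0$, there is a one-round instance of Theorem~\ref{thm:main} with error level $M$ in which \eqref{eq:main} is an equality for all $0<\mu<2/L$. If $M<1$, this instance violates \eqref{eq:printed}.
\end{proposition}
\begin{IEEEproof}
The instance is constructed in Appendix~\ref{app:sharp}.
\end{IEEEproof}

\begin{proposition}[Counterexamples]\label{prop:counter}
There are instances with $K=d=1$, a zero-mean unit-variance embedding, and Assumptions~\ref{as:smooth}--\ref{as:der}, that behave as follows for each $0<\mu<2/L$.
\begin{enumerate}
\item[(a)] Models \eqref{eq:exact} and \eqref{eq:lin} coincide, Assumption~\ref{as:bias} and the orthogonality conditions of Remark~\ref{rem:orth} hold, and \eqref{eq:printed} fails for all $T$ and $b$.
\item[(b)] The two models coincide, $M=1$, Assumption~\ref{as:bias} is violated, and both \eqref{eq:printed} and \eqref{eq:main} fail for all $T$ and all large $b$.
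\item[(c)] Assumption~\ref{as:bias} holds, $M=1$, and in model \eqref{eq:exact} both \eqref{eq:printed} and \eqref{eq:main} fail for $T=1$ and all large $b$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
The three instances are checked in Appendix~\ref{app:counter}.
\end{IEEEproof}

\subsection{Convergence with Biased Gradients}

In cases (b) and (c), the gradient has a bias that batching does not reduce. Let $\bm\beta^{(t)}=\E_t\hat{\bm g}-\nabla F$ and $B=(\frac1T\sum_t\E\|\bm\beta^{(t)}\|^2)^{1/2}$.

\begin{theorem}[Convergence with Bias]\label{thm:bias}
Under Assumptions~\ref{as:smooth}--\ref{as:der} and for $0<\mu<2/L$,
\begin{equation}\label{eq:biased}
R\le\sqrt{\max\{\Delta+\kappa\bar\Omega,\,0\}}+\max\Big\{1,\frac{L\mu}{2-L\mu}\Big\}B
\end{equation}
holds in each of the following cases.
\begin{enumerate}
\item[(i)] In the first-order model, with $\kappa=1$. Here $\|\bm\beta^{(t)}\|^2\le K(K+1)H^2\sum_{j\in\cK}(a_j^{(t)}-1)^2$.
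\item[(ii)] In the untruncated model, with $\kappa=2$, provided that the two derivative bounds in Assumption~\ref{as:der} hold at all arguments and $\E_t\|\bm z_i\|^2\le\sigma_z^2$. Here $\|\bm\beta^{(t)}\|^2\le(K+1)(2K+1)H^2M^{(t)}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The argument is in Appendix~\ref{app:bias}.
\end{IEEEproof}

\section{Conclusion}

This paper proved a corrected convergence bound for ISCC-enabled VFEEL from one per-sample decomposition and the standard SGD descent step. The bound is attained, and it implies the printed inequality of \cite{Cao} when the aggregation error level is at least one. Below that level, the sampling variance must be kept as a separate term. Misaligned gains and nonlinear gradients can also create a bias that no batch size removes. Noise in the local Jacobians lies outside both the analysis of \cite{Cao} and ours, and is left for future work.

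\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix a round, a sample, and a block $k$, and drop the sample index. By \eqref{eq:lin},
\begin{equation}\label{eq:split}
\hat{\bm g}_k-\nabla_kF=\underbrace{\bm g_k-\nabla_kF+\bm A_k\bm z/\sqrt\eta}_{\bm X_0}+\sum_{j=1}^K\underbrace{\bm A_k\bm u_j}_{\bm X_j}.
\end{equation}
Given the clean sample, $\bm g_k,\bm A_k,\bm\psi_j,\bm D_j$ are fixed, while $\bm z$ and $\bm w_j$ have mean zero. Hence \eqref{eq:split} has mean $\sum_j(a_j-1)\E_t[\bm A_k\bm\psi_j]=\bm0$, and
\begin{align*}
\E_t\|\bm X_0\|^2&=\E_t\|\bm g_k-\nabla_kF\|^2+\E_t\|\bm A_k\bm z\|^2/\eta\le\sigma^2+H^2\sigma_z^2/\eta,\\
\E_t\|\bm X_j\|^2&\le H^2\,\E_t\|\bm u_j\|^2\le H^2\big[(a_j-1)^2+a_j^2G_2^2\nu_j\big].
\end{align*}
These $K+1$ bounds add up to $\sigma^2+H^2M$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:one}
\E_t\|\hat{\bm g}_k-\nabla_kF\|^2\le(K+1)(\sigma^2+H^2M).
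\end{equation}
The vector $\hat{\bm g}$ has $K+1$ blocks and averages $b$ independent samples. It therefore has mean $\nabla F$ and variance at most $v^{(t)}\triangleq(K+1)^2(\sigma^2+H^2M^{(t)})/b^{(t)}$. By smoothness and \eqref{eq:update},
\begin{equation}\label{eq:descent}
\E_tF(\bm\Theta^{(t+1)})\le F(\bm\Theta^{(t)})-\mu\|\nabla F\|^2+\frac{L\mu^2}{2}\big(\|\nabla F\|^2+v^{(t)}\big).
\end{equation}
Take expectations, sum over $t$, and divide by $\mu(2-L\mu)T/2$ to obtain \eqref{eq:main}. All expectations are finite, since \eqref{eq:one} and Assumption~\ref{as:smooth} make every iterate square integrable by induction. The last claim follows from $\Omega-\bar\Omega=C\sigma^2\sum_t(M^{(t)}-1)/b^{(t)}$. \hfill$\blacksquare$

\smallskip
Under the extra conditions of Remark~\ref{rem:orth}, $\bm X_0$ is orthogonal to $\bm A_k\sum_j\bm u_j$. The left side of \eqref{eq:one} is then at most $\E_t\|\bm X_0\|^2+H^2\sum_j\E_t\|\bm u_j\|^2\le\sigma^2+H^2M$, which saves the factor $K+1$.

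\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Let $d=1$ and $c=\sqrt{M/K}$, and let all views equal one uniform sign $\xi\in\{\pm1\}$. Take no sensing or channel noise, and set
\[
\psi_k=\theta_k+\xi,\qquad y=(K-c)\xi,\qquad f(\theta_0;x)=\tfrac12(\theta_0+x-y)^2,\qquad a_k=1+c,\qquad\bm\Theta^{(1)}=\bm0.
\]
With $\vartheta=\sum_{k=0}^K\theta_k$, we have $g_{k,i}=\vartheta+c\xi_i$, $A_{k,i}=1$, and $F=(\vartheta^2+c^2)/2$. At $\bm\Theta^{(1)}$ the embeddings have mean zero and variance one. Thus Assumptions~\ref{as:smooth}--\ref{as:bias} hold with $L=K+1$, $\sigma=c$, and $G_1=G_2=\Psi=1$, and the error level is $Kc^2=M$.

Every block has $\hat g_{k,i}=(K+1)c\xi_i$, so $\vartheta^{(2)}=-\mu(K+1)^2c\,b^{-1}\sum_i\xi_i$. For $T=1$ this gives
\[
R=0,\qquad \Delta=-\frac{\mu(K+1)^4c^2}{(2-L\mu)b}=-\bar\Omega.
\]
Hence \eqref{eq:main} is an equality. If $M<1$, then $\Delta+\Omega=Cc^2(M-1)/b<0=R^2$. \hfill$\blacksquare$

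\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

In all three cases, $\xi$ and $y$ are uniform signs, there is no sensing noise, $\eta=1$, $z\sim\mathcal N(0,\sigma_z^2)$, and
\[
\psi_1(\theta_1;\xi)=\xi,\qquad f(\theta_0;x)=\ell(\theta_0-yx),\qquad G_1=G_2=1.
\]
The device gradient is identically zero, so the conventions about the backward pass play no role. Only $\theta_0$ moves, and in model \eqref{eq:exact} its gradient is $\hat g_{0,i}=\ell'(\theta_0-y_i(a_1\xi_i+z_i))$. We may take $L=\Psi=H=\sup|\ell''|$. For quadratic $\ell$, the two models coincide.

(a) Let $\ell(x)=x^2/2$, let $y$ be independent of $\xi$, and let $a_1=1$. Then $F=(\theta_0^2+1)/2$, $L=H=\sigma=1$, $M=\sigma_z^2$, and $u_{1,i}=0$. The batch gradient is unbiased with variance exactly $(1+M)/b$, and \eqref{eq:descent} is an equality with this variance in place of $v^{(t)}$. Summing gives
\[
R^2-\Delta=\frac{\mu(1+M)}{(2-\mu)b},\qquad\text{whereas}\qquad\Omega=\frac{8\mu M}{(2-\mu)b}.
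\]
So \eqref{eq:printed} fails whenever $\sigma_z^2<1/7$.

(b) Let $\ell(x)=x^2/2$, $y=\xi$, $a_1=2$, $\sigma_z=0$, and $\theta_0^{(1)}=2$. Then $F=(\theta_0-1)^2/2$, $\sigma=0$, and $M=1$. Since $\hat g_{0,i}=\theta_0-2$, the iterate never moves. Thus $R^2=1$ and $\Delta=0$, while $\Omega=\bar\Omega=4\mu/((2-\mu)b)<1$ for large $b$.

(c) Let $\ell(x)=x^2+x-\sin x$, $y=\xi$, $a_1=1$, $\sigma_z=1$, and $\theta_0^{(1)}=1$. Since $\ell(0)=\ell'(0)=0$ and $1\le\ell''\le3$, we have $\ell(x)\ge x^2/2$ and $L=H=3$. Also $F=\ell(\theta_0-1)$, $\sigma=0$, and $M=1$. The first gradient has mean $\beta=\E\ell'(z)=1-e^{-1/2}>0$, so $\E F(\bm\Theta^{(2)})\ge\mu^2\beta^2/2$. For $T=1$ we get $R=0$ and
\[
\Delta+\Omega=\Delta+\bar\Omega\le\frac{\mu}{2-3\mu}\Big(\frac{108}{b}-\beta^2\Big),
\]
which is negative for large $b$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:bias}}\label{app:bias}

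We first bound the bias and variance. In case (i), the derivation of \eqref{eq:one} did not use Assumption~\ref{as:bias}. Each block of $\bm\beta^{(t)}$ equals $\sum_j(a_j-1)\E_t[\bm A_k\bm\psi_j]$ and has norm at most $H\sum_j|a_j-1|$, so Cauchy--Schwarz gives the stated bias bound. In case (ii), the mean value inequality gives
\[
\|\hat{\bm g}_{k,i}-\bm g_{k,i}\|\le H\Big(\sum_{j\in\cK}|a_j-1|\,\|\bm\psi_{j,i}\|+\sum_{j\in\cK}a_jG_2\|\bm w_{j,i}\|+\frac{\|\bm z_i\|}{\sqrt\eta}\Big).
\]
The right side has $2K+1$ terms whose second moments sum to at most $H^2M$, and Cauchy--Schwarz again gives the bias bound. Adding the term $\|\bm g_{k,i}-\nabla_kF\|$ gives \eqref{eq:one} with $2K+2$ in place of $K+1$. A variance is at most the second moment about any fixed point, so in both cases $\hat{\bm g}$ has conditional variance at most $\kappa v^{(t)}$.

Now put $\rho=L\mu$ and $r=|1-\rho|<1$. Completing the square in the smoothness inequality gives
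\[
2L\big[F(\bm\Theta^{(t+1)})-F(\bm\Theta^{(t)})\big]\le\|\nabla F-\rho\hat{\bm g}\|^2-\|\nabla F\|^2,
\]
and $\E_t\|\nabla F-\rho\hat{\bm g}\|^2\le\|(1-\rho)\nabla F-\rho\bm\beta^{(t)}\|^2+\rho^2\kappa v^{(t)}$. Take expectations, average over $t$, and apply Minkowski's inequality. Since $1-r^2=\rho(2-\rho)$, this yields
\begin{equation}\label{eq:rms}
R^2-(rR+\rho B)^2\le(1-r^2)(\Delta+\kappa\bar\Omega).
\end{equation}
Let $q=\rho B/(1-r)$, which is the last term of \eqref{eq:biased}. If $R\le q$, there is nothing to prove. Otherwise $x=R-q>0$, and the left side of \eqref{eq:rms} equals $(x+q)^2-(rx+q)^2\ge(1-r^2)x^2$. Hence $x^2\le\Delta+\kappa\bar\Omega$, which gives \eqref{eq:biased}. \hfill$\blacksquare$

\end{document}
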